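\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Failure of the Extended Variational Principle\\
for K-SAT with Reversed Sign}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the variational principle over Random Multi-Overlap
Structures for K-SAT survives a change of sign of the Hamiltonian, which turns
the problem into Max-K-AND. In zero external field it fails for every
$K\geq2$, connectivity $\alpha>0$ and inverse temperature $\beta>0$. The
infimum of the trial function, which we identify with the M\'ezard--Parisi
infimum, lies strictly below the lower limit of the pressure. For fixed $K$ and
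$\alpha$ the difference is $\beta^{(2^{K/2-1}\pi+o(1))/\sqrt\beta}$ as
$\beta\to0$. We also determine exactly when the principle holds for two-body
clauses with random literals, couplings of fixed modulus and finitely many
one-body terms. For 2-SAT with each clause reversed with probability $\theta$,
it holds if and only if $\theta\leq1/2$.
\end{abstract}

\noindent{\em Key words and phrases:} optimization problems, multi-overlap
structures, replica bounds, M\'ezard--Parisi formula.

\section{Introduction}

The Extended Variational Principle of Aizenman, Sims and Starr (\cite{ass})
writes the pressure of a mean field spin glass as the infimum of a cavity
functional. De Sanctis (\cite{ds1,ds}) carried it over to diluted models by
means of Random Multi-Overlap Structures (RaMOSt), the upper bound coming from
the interpolation of Franz and Leone (\cite{fl}, see also \cite{pt}). The
infimum is now known to be given by the M\'ezard--Parisi formula for K-SAT and
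the even $p$-spin model (\cite{p1}), and for the even-arity models of
\cite{pt} (\cite{oai}). Panchenko also proves in \cite{p1} that this formula
is a lower bound for every bounded, permutation symmetric clause.

The Hamiltonian displayed in \cite{ds} has the sign opposite to that of K-SAT,
so that it rewards satisfied conjunctions. The calculations that follow it are
those of the usual sign, and the odd terms of the replica expansion are said to
cancel. If they did, the sign would not matter at high temperature. It does not
matter at large connectivity, to leading order, where both signs lead to the
same Gaussian spin glass (\cite{jmss}). Does the principle hold for the
Hamiltonian as displayed?

We show that, in zero field, it fails at every positive connectivity and every
finite positive temperature (Theorem \ref{fail}). Thus the lower bound of
\cite{p1} is always strict for this model (Theorem \ref{mp}). The failure is
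invisible to the high temperature expansion. Although the odd terms do not
cancel, the even ones dominate them up to about $\pi/(2\sqrt\beta)$ replicas
(Theorem \ref{approx}), and we find the exact exponent of the remaining defect
at fixed connectivity (Theorem \ref{size}). The appendix gives a necessary and
sufficient condition for a class of two-body models.

That non-convexity can invalidate Parisi-type formulas is familiar from
bipartite models (\cite{m}). The present model has a single species and
symmetric literals, and we know of no earlier treatment of its replica bounds.

\section{Model, Notations, Definitions}

Let $K\geq2$ and $\alpha,\beta>0$, and write $P_\zeta$ for a Poisson variable
of mean $\zeta$. A \emph{literal} is one of the $2N$ functions
$x=\frac12(1\pm\sigma_i)$ of $\sigma\in\{-1,1\}^N$. With independent uniform
literals $x^{a,j}$, the Hamiltonian of Max-K-AND is
\[
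H=-\sum_{a=1}^{P_{\alpha N}}x^{a,1}\cdots x^{a,K}\ .
\]
Each clause contributes to $e^{-\beta H}$ the factor
\[
\psi(x^1,\dots,x^K)=1+b\,x^1\cdots x^K\ ,\qquad b=e^\beta-1\ .
\]
We put $c_0=2^{2-K}b$. The pressure is $p_N=\frac1N\E\ln Z_N$, where
$Z_N=\sum_\sigma e^{-\beta H}$, and $p_-\leq p_+$ are its lower and upper
limits.

By a \emph{general clause} we mean a random positive function $\psi$ on
$\{0,1\}^K$, taken from a finite list, whose law is invariant under
permutations of the arguments. It is extended to $[0,1]^K$ affinely in each
argument. A measure on $[0,1]$, or on $[0,1]$-valued functions, is called
\emph{symmetric} if it is invariant under $x\mapsto1-x$.

\begin{definition}
A RaMOSt $\mathcal R=(\xi,\mu)$ consists of a countable set $\Sigma$, random
weights $\xi_\gamma\geq0$ on it with finite positive sum, and a random
symmetric probability measure $\mu$ on $[0,1]^\Sigma$. Its multi-overlaps are
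\[
\tilde q_n(\gamma_1,\dots,\gamma_n)=\int\prod_{l=1}^n(2x(\gamma_l)-1)\,\mu(dx)
\in[-1,1]\ .
\]
\end{definition}

So the kernel of \cite{ds} comes together with a realization, from which the
cavity factors are built:
\begin{align*}
V(\gamma)&=\sum_{s=\pm1}\prod_{a=1}^{P_{K\alpha}}
\psi_a\big(\tfrac12(1+J_as),x^{a,2}(\gamma),\dots,x^{a,K}(\gamma)\big)\ ,\\
W(\gamma)&=\prod_{a=1}^{P_{(K-1)\alpha}}
\psi_a\big(x^{a,1}(\gamma),\dots,x^{a,K}(\gamma)\big)\ .
\end{align*}
Here the $J_a$ are fair signs and, given $\mathcal R$, the $x^{a,j}$ are
independent samples from $\mu$. We call their positions \emph{slots}. With
conditionally independent copies of $V$ and $W$, the trial function is
\[
G_N(\mathcal R)=\frac1N\E\ln
\frac{\sum_\gamma\xi_\gamma V_1\cdots V_N}{\sum_\gamma\xi_\gamma W_1\cdots W_N}\ ,
\qquad G=\lim_{N\to\infty}\inf_{\mathcal R}G_N(\mathcal R)\ .
\]
The limit exists by Lemma \ref{tilt}. The Generalized Bound is the statement
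$p_+\leq G$, and the Extended Variational Principle is the statement
$p_-=p_+=G$.

\section{The Structure of the odd terms}\label{odd}

For $t\in[0,1]$ give the state $(\sigma,\gamma)$ the weight $\xi_\gamma$ times
three kinds of factors: $P_{t\alpha N}$ clauses of the model,
$P_{(1-t)K\alpha}$ clauses as in $V$ at each site, and $P_{t(K-1)\alpha N}$
clauses as in $W$. Let $\la\cdot\ra$ be the Gibbs average over any number of
replicas, and $\|\cdot\|$ its $L^2$ norm. Let $\mu_\sigma$ be the uniform
measure on the literals, $q_n$ its multi-overlaps, and $\nu=\mu_\sigma-\mu$.
We differentiate the Poisson means, as in \cite{fl,ds}, and use
\[
u^K-Kuv^{K-1}+(K-1)v^K=(u-v)^2\sum_{k=0}^{K-2}(k+1)v^ku^{K-2-k}\ .
\]
This gives
\begin{equation}\label{interp}
p_N-G_N(\mathcal R)=\alpha\int_0^1\E D\,dt\ ,\qquad
D=\sum_{k=0}^{K-2}(k+1)\,\E_kB_Y\ .
\end{equation}
Under $\E_k$ the function $Y$ is a product of $k$ samples from $\mu$ and
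$K-2-k$ samples from $\mu_\sigma$, and
\[
B_Y=\iint\ln(1+b\la Yxx'\ra)\,\nu(dx)\nu(dx')\ .
\]
Put $\Delta_i=\int x^{\otimes i}\,\nu(dx)$. This is a function of $i$ replicas,
with $\Delta_0=0$ and $|\Delta_i|\leq1$. For $b<1$,
\[
B_Y=\sum_{i\geq1}(-1)^{i+1}u_i^2\ ,\qquad
u_i=\Big(\frac{b^i}{i}\la Y^{\otimes i}\Delta_i^2\ra\Big)^{1/2}.
\]
For K-SAT all the terms would be non-positive. Here the odd ones have the wrong
sign, but the symmetry of the literals ties them to the even ones.

\begin{lemma}\label{cos}
Let $Y$ be any $[0,1]$-valued function. If $\omega=n\sqrt{b\la Y\ra}<\pi$, then
\[
\sum_{i\leq n}(-1)^{i+1}u_i^2\leq-\cos\omega\sum_{i\leq n}u_i^2\ .
\]
\end{lemma}

\begin{proof}
We may assume $\la Y\ra>0$. Let $x_l$ be the value of $x$ at replica $l$, and put
$F(t)=\int\exp(\sum_{l\leq i}t_lx_l)\,d\nu$ and $s=\sum_lt_l$. By symmetry
$F(t)=e^sF(-t)$. So the odd part of $F$ equals its even part times
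$\tanh(s/2)=\sum_j\tau_js^j$. For odd $i$, the coefficient of $t_1\cdots t_i$
gives
\[
\Delta_i=\sum_{j\ \mathrm{odd}}\tau_j\,j!\sum_{|S|=i-j}\Delta_S\ ,
\]
where $\Delta_S$ is $\Delta_{|S|}$ evaluated at the replicas in $S$. Take $L^2$
norms for the Gibbs measure tilted by $Y/\la Y\ra$, and use
$j!\binom ij\leq n^j$. With $u_0=0$ we obtain
$u_i\leq\sum_j|\tau_j|\omega^ju_{i-j}$ for odd $i\leq n$. Since
$\sum_j|\tau_j|\omega^j=\tan(\omega/2)$, Young's inequality gives
\[
\sum_{i\leq n,\ i\ \mathrm{odd}}u_i^2\leq
\tan^2(\omega/2)\sum_{i\leq n,\ i\ \mathrm{even}}u_i^2\ ,
\]
which is equivalent to the claim.
\end{proof}

\begin{theorem}[Approximate Bound]\label{approx}
For Max-K-AND with $b\leq1/2$, and for all $\alpha$, $N$ and $\mathcal R$,
\[
p_N\leq G_N(\mathcal R)+\binom K2\alpha\,b^{\pi/(2\sqrt b)}\ .
\]
\end{theorem}

\begin{proof}
Lemma \ref{cos} with $n=\lfloor\pi/(2\sqrt b)\rfloor\geq2$ gives
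\begin{equation}\label{unif}
B_Y\leq\sum_{i>n}b^i/i\leq b^{\pi/(2\sqrt b)}\ .
\end{equation}
Insert this in (\ref{interp}).
\end{proof}

\section{Failure of the Generalized Bound}\label{failure}

We perturb the Boltzmann RaMOSt by changing the frequencies of the spins that
lie in small tree components. Such spins are present at every connectivity and
are independent of the rest of the system, so we need no information about
replica symmetry breaking. Up to and including Lemma \ref{pos}, the clause is
general.

We first reduce $G_N$ to $G_1$ by randomizing the number of cavity factors, a
device from \cite{p0}. Given $\mathcal R$ and $N'$, put
\[
\xi'=\xi\,V_1\cdots V_s\,W_1\cdots W_{N'-1-s}\ ,\qquad
s\text{ uniform on }\{0,\dots,N'-1\}\ .
\]

\begin{lemma}\label{tilt}
Let $\Xi$ be a random positive function on $\Sigma$, independent of $\xi'$
given $\mathcal R$.
\begin{enumerate}
\item[(i)] $G_1(\xi'\Xi,\mu)\leq G_{N'}(\mathcal R)+2\E\|\ln\Xi\|_\infty/N'$.
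\item[(ii)] Let $\mu_1,\dots,\mu_r$ be symmetric probability measures
determined by $\mathcal R$. Let $\Xi$ be the product over $j$ of $s_j$ factors
$V$ and $s_j'$ factors $W$ sampled from $\mu_j$, where the $s_j,s_j'$ are
independent and uniform on $\{1,\dots,L\}$. Then
$G_N(\xi'\Xi,\mu_j)\leq G_1(\xi'\Xi,\mu_j)+CN/L$.
\item[(iii)] The limit $G$ exists and equals $\sup_N\inf_{\mathcal R}G_N$.
\end{enumerate}
\end{lemma}

\begin{proof}
The average over $s$ telescopes, so $G_1(\xi'\Xi,\mu)=G_{N'}(\xi\Xi,\mu)$.
This gives (i). For (ii), add the $N$ factors of the numerator, or of the
denominator, one at a time. Each step changes the expected logarithm by at most
a constant. The $k$-th step is the first one with $s_j$, or $s'_j$, shifted by
$k-1$, and the shift costs at most $k/L$ in total variation. Finally take
$\mu_1=\mu$ and let $N'\to\infty$, then $L\to\infty$. We get
$\inf G_N\leq\liminf_{N'}\inf G_{N'}$ for every $N$, which proves (iii).
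\end{proof}

The neighborhood of a site converges to a Galton--Watson tree in which each
site has $P_{K\alpha}$ child clauses. Let $\rho(\{x\})$ be the probability that
this tree is finite and that a uniform literal of its root has Gibbs mean $x$.
Call a signed measure $\nu$ on $[0,1]$ \emph{admissible} if it is symmetric, has
finite support and total mass zero, and satisfies $|\nu|\leq\rho/2$. We identify
numbers with constant functions on $\Sigma$.

If $\mu\geq|\nu|$, Taylor's formula gives
\begin{equation}\label{taylor}
\tfrac12\sum_\pm G_1(\xi,\mu\pm\nu)\leq
G_1(\xi,\mu)+\tfrac12\kk(\nu,\nu)+C\,r_4(\nu)\ ,
\end{equation}
where $\kk(\nu,\nu)=\iint\kk\,d\nu\,d\nu$. The kernel $\kk(x,x')$ is obtained by
freezing two slots at $x$ and $x'$. It is the expected sum, over ordered pairs
of distinct slots, of $\ln\sum\xi V$, minus the same for $W$. Likewise $r_4(\nu)$
is the supremum of $|\int F\,d\nu^{\otimes4}|$ over all the functions $F$
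obtained by freezing four slots in one of these logarithms, everything else
being arbitrary. These $F$ have bounded oscillation, so
$r_4(\nu)\leq C\|\nu\|_{TV}^4$. Terms of $\kk$ that depend on one variable only
do not contribute, and we discard them.

The Boltzmann RaMOSt has $\Sigma=\{-1,1\}^M$, the Boltzmann weights of
$P_{\alpha M-(K-1)\alpha N'}$ clauses, and $\mu$ uniform on the literals. Sorting
the clauses of the system of size $M+N'$ by their number of new spins gives, as
in \cite{ass,ds1},
\begin{equation}\label{cavity}
N'G_{N'}=\E\ln Z_{M+N'}-\E\ln Z_M+o(1)\ ,\qquad\text{so}\quad
\liminf_{M\to\infty}G_{N'}\leq p_-\ .
\end{equation}
In particular $G\leq p_-$.

Given admissible $\nu_1,\dots,\nu_r$, we modify $\mu$. In every tree component
with at most $\ell$ sites, replace each literal by its Gibbs mean. With
probability $1-o(1)$ no such component is sampled twice. Since $\psi$ is affine
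in each argument, (\ref{cavity}) still holds. If $\ell$ is large enough, the law
of large numbers for small components shows that $\mu\geq|\nu_j|$ for all $j$
with probability $1-o(1)$. On the exceptional event we take
$\mu=\rho/\rho([0,1])$.

Now form $(\xi'\Xi,\mu)$ as in Lemma \ref{tilt}(ii), using the $2r$ measures
$\mu\pm\nu_j$. Call a compact set $\mathcal K\subset C([0,1]^2)$ of symmetric
kernels \emph{sufficient} if, for all fixed $\nu_j$, $N'$ and $L$, the distance
from the kernel of this structure to $\mathcal K$ tends to zero as $M\to\infty$.

\begin{lemma}\label{red}
If $\mathcal K$ is sufficient and $\nu_1,\dots,\nu_r$ are admissible, then
\[
G\leq p_-+\sup_{\kk\in\mathcal K}\min_j
\big[\tfrac12\kk(\nu_j,\nu_j)+C\,r_4(\nu_j)\big]\ .
\]
If for every $\kk\in\mathcal K$ some admissible $\nu$ has $\kk(\nu,\nu)<0$, then
$G<p_-$.
\end{lemma}

\begin{proof}
By Lemma \ref{tilt} and (\ref{taylor}), for each $j$,
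\[
\inf_{\mathcal R}G_N\leq G_{N'}(\xi,\mu)+\tfrac12\kk(\nu_j,\nu_j)+C\,r_4(\nu_j)
+C\Big(\frac{rL}{N'}+\frac NL\Big)\ .
\]
Let $M\to\infty$ along a subsequence given by (\ref{cavity}). Then let $N'$, $L$
and $N$ tend to infinity, in this order. For the second claim, compactness
provides finitely many $\nu_j$ with $\sup_\kk\min_j\kk(\nu_j,\nu_j)<0$. Apply the
first claim to $\varepsilon\nu_j$ with $\varepsilon$ small.
\end{proof}

To find a negative direction, average $\kk$ over $x\mapsto1-x$ and
$x'\mapsto1-x'$. Call the result $\bar\kk$, and put
\[
\kappa(x,x')=\bar\kk(x,x')-\bar\kk(x,\tfrac12)-\bar\kk(\tfrac12,x')
+\bar\kk(\tfrac12,\tfrac12)\ .
\]
Isolated sites make $\frac12$ an atom of $\rho$. Hence, if $\kk(\nu,\nu)\geq0$
for all admissible $\nu$, then $\kappa$ is positive semidefinite on the atoms of
$\rho$. We contradict this through the classical propagation of positivity of
analytic kernels (see \cite{fh}).

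\begin{lemma}\label{pos}
Let $U\subset\mathbb C$ be a horizontal or vertical strip, invariant under
conjugation, and let $\kappa$ be holomorphic on $U^2$. Suppose that $\kappa$ is
real, symmetric and positive semidefinite on a subset of $U\cap\mathbb R$ with
an accumulation point in $U$. Then $\kappa(z,\bar w)$ is positive semidefinite
on $U$.
\end{lemma}

\begin{proof}
Take an open rectangle, relatively compact in $U$, that contains the
accumulation point. Let $e_z$ be the reproducing kernels of its Bergman space.
Then $\kappa(z,\bar w)=(Te_w,e_z)$ for a bounded operator $T$. By the identity
theorem, the $e_x$ with $x$ in the given set span a dense subspace. So $T\geq0$.
\end{proof}

We return to Max-K-AND and describe a sufficient set. By the Poisson property,
removing the clauses that contain the frozen slots leaves a system with
unchanged law.

\emph{Two slots in one clause} contribute $\ln(1+cxx')$, where $c/b$ is the Gibbs
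mean of the product of the other $K-2$ arguments. The mean number of such ordered
pairs is $(K-1)\alpha K(K-1)$ in $W$ and $K\alpha(K-1)(K-2)$ in $V$. Given all
other spins, a literal of a site of degree $d$ equals one with probability
between $e^{-\beta d}/2$ and $e^{\beta d}/2$. As $M\to\infty$, the $K-2$ sites
involved are distinct with probability tending to one, and their total degree
converges in law to $P_{(K-2)K\alpha}$. So the law of $c$ approaches the weakly
compact set
\[
\mathcal L=\{\text{laws on }(0,b]:\ |\ln(c/c_0)|/\beta
\text{ is stochastically dominated by }P_{K^2\alpha}\}\ .
\]

\emph{Two slots in different clauses} contribute $\ln\la(1+bxX)(1+bx'X')\ra$,
with $X,X'\in[0,1]$. In terms of $\zeta=1+bx$ and $\zeta'=1+bx'$, this is
\begin{equation}\label{half}
\ln(a_{00}+a_{10}\zeta+a_{01}\zeta'+a_{11}\zeta\zeta')
\end{equation}
for a probability vector $(a_{ij})$. If $\zeta$ and $\zeta'$ have positive real
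part, so do $1,\zeta,\zeta',\zeta\zeta'$ after division by
$\sqrt\zeta\sqrt{\zeta'}$. Thus (\ref{half}) is holomorphic there, and locally
bounded uniformly in $(a_{ij})$.

It follows that the symmetric kernels of the form
\begin{equation}\label{kernel}
\begin{split}
\kk(x,x')&=-\alpha K(K-1)\Lambda(xx')+v(x,x')\ ,\\
\Lambda(w)&=\int\ln(1+cw)\,\big[(K-1)\lambda-(K-2)\lambda'\big](dc)
\end{split}
\end{equation}
form a sufficient set $\mathcal K$. Here $\lambda,\lambda'\in\mathcal L$, and $v$
is an integral of (\ref{half}) against a signed measure of total variation at
most $2\alpha^2K^4$.

We also need some atoms of $\rho$. Let a new root lie in a single clause,
together with the previous root and $K-2$ leaves, all literals being positive.
Starting from an isolated site, this produces the atoms
\begin{equation}\label{chain}
x_0=\tfrac12\ ,\qquad x_{j+1}=\frac{1+c_0x_j}{2+c_0x_j}\ .
\end{equation}
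They increase strictly to a limit smaller than one.

\begin{theorem}[Failure of the Generalized Bound]\label{fail}
For Max-K-AND with any $K\geq2$ and $\alpha,\beta>0$,
\[
G<p_-\ .
\]
If $\alpha K(K-1)\leq1$, the bound is already violated by a replica symmetric
RaMOSt, that is, one for which $\Sigma$ is a single point.
\end{theorem}

\begin{proof}
Suppose that some $\kk\in\mathcal K$ is non-negative on all admissible measures.
The function $\Lambda$ is holomorphic off the negative real axis, so $\kappa$ is
holomorphic on $U^2$, where $U=\{0<\mathrm{Re}\,z<1\}$. By (\ref{chain}) and
Lemma \ref{pos}, $\kappa(z,\bar w)$ is positive semidefinite on $U$.

The signed measure $\chi=(K-1)\lambda-(K-2)\lambda'$ has mass one on $(0,b]$. Let
$c_*>0$ be the largest point of its support, and put $z_*=i/\sqrt{c_*}$. We check
the terms of $\kappa(z,w)$ at $z=z_*$ and $w\in\{z_*,\bar z_*\}$. None of the
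numbers
\[
z(1-w),\quad(1-z)w,\quad(1-z)(1-w),\quad z,\quad w,\quad1-z,\quad1-w
\]
lies in $(-\infty,0]$. The terms coming from $v$ are holomorphic as long as the
real parts lie in $(-1/b,1+1/b)$. Also $z_*\bar z_*>0$. Therefore $\kappa$ is
holomorphic near $(z_*,\bar z_*)$, and all its terms except the multiple of
$\Lambda(zw)$ are holomorphic near $(z_*,z_*)$.

Choose $r<1$ so that both statements hold on the closed polydiscs of radius $3r$,
and put $z_0=z_*+r\in U$. Let $a_{jl}$ and $d_{jl}$ be the Taylor coefficients of
$\kappa$ at $(z_0,z_0)$ and at $(z_0,\bar z_0)$. The Cauchy--Schwarz inequality
for the positive kernel, followed by Cauchy's estimate, gives
\[
|a_{jl}|^2\leq d_{jj}\,d_{ll}\leq C(2r)^{-2j-2l}\ .
\]
So the Taylor series at $(z_0,z_0)$ converges near $(z_*,z_*)$. Hence
$\Lambda(z^2)$ continues from $U$ across $z_*$. In other words, $\Lambda$ continues
from the upper half-plane across $-1/c_*$. The continuation is real on the axis
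to the right of this point, hence also to its left. But
\[
\mathrm{Im}\,\Lambda(-1/c+i0)=\pi\chi((c,c_*])
\]
whenever $c<c_*$ is not an atom of $\chi$. Thus $\chi$ vanishes near $c_*$, a
contradiction. Lemma \ref{red} now gives $G<p_-$.

If $\alpha K(K-1)\leq1$, the Galton--Watson tree is almost surely finite and
$\rho$ is a probability measure. Then (\ref{cavity}) with $N'=1$ gives
$p_N\to G_1(1,\rho)$, where $\Sigma$ is a point. The kernel of this structure
belongs to $\mathcal K$, so it has a negative admissible direction $\nu$. By
(\ref{taylor}), for small $\varepsilon$ one of the two numbers
$G_N(1,\rho\pm\varepsilon\nu)=G_1(1,\rho\pm\varepsilon\nu)$ is smaller than
$\lim p_N$.
\end{proof}

\section{The Size of the defect}

At high temperature $b\la Y\ra$ is typically close to $c_0$. The cosine in Lemma
\ref{cos} then changes sign when the number of replicas reaches
\[
n_*=\frac{\pi}{2\sqrt{c_0}}\ .
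\]
We show that the defect is $\beta^{(2+o(1))n_*}$.

\begin{theorem}[Size of the Defect]\label{size}
For Max-K-AND with fixed $K\geq2$ and $\alpha>0$, and for either sign,
\[
\lim_{\beta\to0}\ \frac{\sqrt\beta}{\ln\beta}\,\ln(p_\pm-G)=2^{K/2-1}\pi\ .
\]
\end{theorem}

In the proof $\beta$ is small and $n$ is of order $\beta^{-1/2}$. The constants
$C$ may depend on $K$, $\alpha$ and the auxiliary parameters, but not on $\beta$,
$N$ or $\mathcal R$. Fixed powers of $1/\beta$ are absorbed in $C^n$.

\begin{proof}[Upper bound on $p_+-G$]
We use the notation of Section \ref{odd}. Fix $0<\varepsilon<1/4$ and put
$n=\lfloor(1-\varepsilon)n_*\rfloor$. Let $m$ and $l$ be the largest even integers
not exceeding $(1-2\varepsilon)n_*$ and $1/(2\sqrt\beta)$ respectively, so that
$l\leq m$. Put
\[
S=\sum_{i\leq n}b^i\|\Delta_i\|^2\ ,\qquad
T=\sum_{i>n}b^i\|\Delta_i\|^2\ ,\qquad A_j=\max_{i\leq j}\|\Delta_i\|\ .
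\]

The degrees $d_i$ in the interpolating system are asymptotically $P_{K\alpha}$.
If two distinct sites $i,i'$ share no clause, conditioning on everything else
gives $|\la\sigma_i\sigma_{i'}\ra|\leq\beta^2d_id_{i'}$. For even $j$ we have
$\|q_j\|^2=N^{-2}\sum_{i,i'}\la\sigma_i\sigma_{i'}\ra^j$, and
$\E P_{K\alpha}^j\leq Cj!$. By the law of large numbers for the degrees,
\begin{equation}\label{small}
\|q_j\|\leq C^n\beta^{j/2}\qquad(j=l,m)
\end{equation}
and at least $N/C$ sites are isolated, on an event that does not depend on
$\mathcal R$ and has probability $1-o(1)$ as $N\to\infty$. Since $D$ is bounded,
we may work on this event.

Expanding the products that define these quantities gives
\[
\|q_j-\tilde q_j\|\leq3^jA_j\ ,\qquad
\|\Delta_i\|\leq\max_{j\leq i}\|q_j-\tilde q_j\|\ .
\]
Odd multi-overlaps vanish. The norm
$\|\tilde q_j\|^2=\iint\la(2x-1)(2x'-1)\ra^j\,d\mu\,d\mu$ is non-increasing along
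even $j$, and the same holds for $q_j$. Hence
$\|\Delta_i\|\leq2\|q_m\|+3^mA_m$ for every $i$. Since $A_m^2\leq b^{-m}S$,
\begin{equation}\label{tail}
T\leq C^n\beta^{n+m}+C^n\beta^{n-m}S\ .
\end{equation}

We always have $B_Y\leq S+T$. Call $Y$ \emph{good} if
$\la Y\ra\leq(1+\varepsilon)2^{2-K}$. For good $Y$, Lemma \ref{cos} gives
$B_Y\leq T$. Moreover, with $\E_0$-probability at least $1/C$, the function $Y$ is
a product of literals of distinct isolated sites. It can then be replaced by the
constant $2^{2-K}$ at a cost $O(1/N)$, and Lemma \ref{cos} gives
\begin{equation}\label{coercive}
B_Y\leq-C^{-n}S+T+O(1/N)\ .
\end{equation}

Suppose first that $A_l>\beta^{l/2}$. Then $S\geq b^lA_l^2\geq\beta^{1/\sqrt\beta}$.
Both $T\leq2b^{n+1}$ and the bound (\ref{unif}) are at most
$\beta^{1.1/\sqrt\beta}$. So (\ref{coercive}) gives $D\leq O(1/N)$.

Suppose now that $A_l\leq\beta^{l/2}$. By (\ref{small}), both $\|q_l\|$ and
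$\|\tilde q_l\|$ are at most $C^n\beta^{l/2}$. For $Y=\prod_jx^j$, the number
$2^{K-2}\la Y\ra-1$ is the sum of $\la\prod_{j\in J}(2x^j-1)\ra$ over non-empty
sets $J$. The $l$-th moment of such a term is the Gibbs mean of a product of
$|J|$ factors $q_l$ or $\tilde q_l$. By Markov's inequality, $Y$ is good except
with probability $C^n\beta^{l/2}$. Together with (\ref{tail}) and
(\ref{coercive}), this yields
\[
D\leq-\big(C^{-n}-C^n\beta^{l/2}-C^n\beta^{n-m}\big)S+C^n\beta^{n+m}+O(1/N)\ .
\]
The bracket is positive for small $\beta$, because $l$ and $n-m$ are of order $n$.

By (\ref{interp}) we conclude that
$p_+-G\leq C^n\beta^{n+m}=\beta^{(2-3\varepsilon+o(1))n_*}$, with $\varepsilon$
arbitrarily small.
\end{proof}

\begin{proof}[Lower bound on $p_--G$]
We construct a single admissible measure that works for all $\kk\in\mathcal K$.
Fix $\omega\in(\pi/2,\pi)$ and an integer $r\geq1$. Let $n$ be the even integer
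nearest to $\omega/\sqrt{c_0}$. Put
\[
Q(t)=(1-t^2/\omega^2)^w=\sum_kQ_kt^k\ ,\qquad e^{t/2}Q(t)=\sum_if_it^i\ .
\]
By Parseval's identity,
\[
I:=\sum_i(-1)^{i+1}\omega^{2i}f_i^2
=-\frac1{2\pi}\int_0^{2\pi}\cos(\omega\sin\phi)\,(2\sin\phi)^{2w}\,d\phi\ .
\]
Since $\cos\omega<0$, we can fix the integer $w$ so large that $I>0$.

\emph{The measure.} With $x_j$ as in (\ref{chain}), let $\ell_j=\ln(1+c_0x_j)$.
Then $\ell_0\asymp\beta$ and $\ell_{j+1}-\ell_j\asymp\beta^{j+2}$. Call
\emph{nodes} the points $x$ for which $\ln\frac x{1-x}$ equals $0$ or
$\pm(k\ell_0+\ell_j)$, with $k\geq0$ and $0\leq j<r$. They are atoms of $\rho$:
attach $k$ clauses made of leaves to the root of a tree from (\ref{chain}).

For even $s\in[n,n+2w]$, let $\nu_s$ be $s!$ times the divided difference at the
$s+1$ nodes nearest to $\frac12$. This measure is symmetric and annihilates the
polynomials of degree less than $s$. By the Hermite--Genocchi formula,
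\begin{equation}\label{hg}
\int F\,d\nu_s=\E F^{(s)}(X_s)
\end{equation}
for a random point $X_s$ with $|X_s-\frac12|\leq C\sqrt\beta$. Put
$\nu=\sum_kQ_k\nu_{n+k}$.

Apart from $\frac12$, the nodes form clusters of $r$ points at spacing of order
$\beta$. The $i$-th nearest neighbor of a node is at distance at least
$\beta^r/C$, and at least $i\beta/C$ if $i\geq r$. So the atoms
$s!/\prod_{x'\neq x}(x-x')$ of $\nu_s$ have modulus at most $C^n\beta^{-n}$. The
trees used have root degree at most $n/r$, so each node has $\rho$-mass at least
$C^{-n}/\lfloor n/r\rfloor!\geq C^{-n}\beta^{n/(2r)}$. Therefore $\delta\nu$ is
admissible for
\[
\delta=\beta^{n(1+1/r)}\ .
\]

\emph{The main term.} By (\ref{hg}), $\int x^{n+i}d\nu=(n+i)!\,f_i(\beta)$, where
$f_i(\beta)\to f_i$ and $|f_i(\beta)|\leq C2^i/i!$. Hence, for $c\leq b$,
\begin{gather*}
\iint\ln(1+cxx')\,d\nu\,d\nu=\frac{c^nn!^2}{n}\,I_\beta(c)\ ,\\
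I_\beta(c)=\sum_{i\geq0}(-1)^{i+1}\frac n{n+i}
\Big(c^{i/2}\frac{(n+i)!}{n!}f_i(\beta)\Big)^2.
\end{gather*}
The modulus of the last bracket is at most
\[
C\binom{n+i}i(2\sqrt b)^i\leq C2^{-i}(1-4\sqrt b)^{-n-1}\leq C2^{-i}\ .
\]
So $I_\beta$ is uniformly bounded, and $I_\beta(c)\to I$ when $\beta\to0$ and
$c/c_0\to1$. Under any $\lambda\in\mathcal L$, the variable $n|\ln(c/c_0)|$ is
dominated by $n\beta P_{K^2\alpha}$, and $n\beta\to0$. Thus
$\int(c/c_0)^nI_\beta(c)\,d\lambda\to I$ uniformly on $\mathcal L$. Consequently,
uniformly on $\mathcal K$,
\[
\iint\Lambda(xx')\,d\nu\,d\nu=(I+o(1))\frac{c_0^nn!^2}{n}\geq C^{-n}\ .
\]

\emph{The errors.} If $F$ is holomorphic on $|x|\leq\varrho$ with $\varrho\geq2$,
then (\ref{hg}) and Cauchy's estimate give
\[
\Big|\int F\,d\nu\Big|\leq C^n\beta^{-n/2}\varrho^{-n}\sup|F|\ .
\]
Apply this to each variable of $v$, with $\varrho=1/(2b)$. We get
$|v(\nu,\nu)|\leq C^n\beta^n$, so $\kk(\nu,\nu)\leq-C^{-n}$ on $\mathcal K$.

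Up to a constant, a function of four frozen slots has the form
$\ln\la\prod_a(1+bz_aX_a)\ra$. There are at most four factors, $X_a\in[0,1]$, and
$z_a$ is a product of at most four frozen variables. This function is holomorphic
and bounded on the polydisc of radius $\varrho=b^{-1/4}/2$. So
$r_4(\nu)\leq C^n\beta^{-n}$.

Lemma \ref{red}, applied to $\delta\nu$, gives
\[
p_--G\geq C^{-n}\delta^2-C^n\beta^{-n}\delta^4=\beta^{2n(1+1/r)+o(n)}\ .
\]
Let $r\to\infty$ and $\omega\downarrow\pi/2$. Since
$2n_*\sim2^{K/2-1}\pi/\sqrt\beta$, the two bounds match.
\end{proof}

\section{Ultrametric RaMOSt and the M\'ezard--Parisi formula}

A M\'ezard--Parisi RaMOSt has $\Sigma=\mathbb N^R$ and the weights of a Ruelle
cascade. Its measure $\mu$ is the symmetrized law of
\[
x(\gamma)=h(Z_\emptyset,Z_{\gamma_1},\dots,Z_{\gamma_1\cdots\gamma_R})\ ,
\]
where $h$ is measurable with values in $[0,1]$ and the $Z$'s are independent and
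uniform. For these structures $G_N=G_1$, by the factorization property of the
cascades (\cite{pt}), and $G_1$ is the M\'ezard--Parisi functional. Call
$\mathcal P$ its infimum, so that $G\leq\mathcal P$.

For the converse we use Theorem 1.1 of \cite{p2}, which is needed nowhere else in
this paper. It concerns separately exchangeable arrays $(X_i^l)$, with $i$ a site
and $l$ a replica, taking values in a compact metric space, here $[0,1]$. Suppose
that the array satisfies the Franz--De Sanctis identities
\begin{equation}\label{fds}
\E\frac{\la F\,\varphi(X^1_J)\prod_{l\leq n}g(X^l_J)\ra}{\la g(X_J)\ra^n}
=\E\la F\ra\ \E\frac{\la\varphi(X_J)g(X_J)\ra}{\la g(X_J)\ra}\ .
\end{equation}
They are required for all $n$, all finite sets of sites $J$, all bounded Borel
$\varphi,g$ with $\inf g>0$, and all bounded Borel functions $F$ of the first $n$
replicas at finitely many sites outside $J$. The theorem states that the law of
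the array is then a weak limit of hierarchical laws. In such a law the replicas
choose leaves of a finite-depth cascade, each site has its own variables $Z$, and
the entries are drawn independently from probability measures
$h(Z_\emptyset,\dots,Z_\gamma)$.

\begin{theorem}[Ultrametric Infimum]\label{mp}
For every general clause, $G=\mathcal P$. In particular, Theorems \ref{fail} and
\ref{size} hold with $\mathcal P$ in place of $G$.
\end{theorem}

\begin{proof}
A RaMOSt defines the array $X^l_i=x^i(\gamma_l)$, with the $x^i$ sampled from
$\mu$ and the $\gamma_l$ from the normalized weights. We regard $G_1$ as a function
of the law of this array, after reflecting each site by $x\mapsto1-x$ with
probability $\frac12$. Truncating the Poisson variables and approximating the
logarithm by polynomials, we see that $G_1$ is a uniform limit of combinations of
moments that are affine in each entry. So it is continuous. On a hierarchical law
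it depends only on the means of the measures $h$, and it is at least $\mathcal P$.
It remains to find a limiting law that satisfies (\ref{fds}) and has $G_1\leq G$.
We use the usual perturbation (\cite{df,p2}).

Enumerate a countable family of continuous pairs $(g_j,\varphi_j)$, with $g_j>0$,
that is dense for each size of $J$. Given $r$ and $L$, put
\[
\Xi=\prod_{j\leq r}\prod_{a\leq k_j}g_j(\mathbf x^{j,a})\,
e^{u_j\varphi_j(\mathbf x^{j,a})}\ ,\qquad
\Phi_j=\frac1L\sum_{a\leq k_j}\varphi_j(\mathbf x^{j,a})\ .
\]
The $\mathbf x^{j,a}$ are tuples of samples from $\mu$. The $k_j$ are uniform on
$\{L+1,\dots,L+\lceil\sqrt L\rceil\}$ and the $u_j$ are uniform on $[0,L^{-1/8}]$,
all independently.

Condition on $(\xi',\mu,u)$. The function $L^{-1}\ln\sum\xi'\Xi$ has variance
$O(1/L)$, by the Efron--Stein inequality. Its first two derivatives in $u_j$ are
$\la\Phi_j\ra$, which is bounded, and $L\la(\Phi_j-\la\Phi_j\ra)^2\ra$. We integrate
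the second derivative in $u_j$, and use convexity to compare the first with
difference quotients of step $L^{-1/4}$. This shows that
\[
e=\sum_{j\leq r}\E\la|\Phi_j-\E\la\Phi_j\ra|\ra
\]
has average over $u$ at most $C_rL^{-1/8}$, uniformly in $(\xi',\mu)$.

Choose $L\geq r$ so that this average is below $r^{-2}$. By Lemma \ref{tilt} we can
then choose $N'$ and $\mathcal R$ with $G_1(\xi'\Xi,\mu)\leq G+1/r$. Since $G_1$ is
bounded, some value of $(\xi',\mu,u)$ gives a RaMOSt with $e\leq1/r$ and
$G_1\leq G+C/r$.

For this structure,
$\E\la F\Phi_j(\gamma_1)\ra=\E\la F\ra\,\E\la\Phi_j\ra+O(1/r)$. By symmetry, $\Phi_j$
may be replaced here by $\varphi_j(\mathbf x^{j,k_j})$, with an error $O(L^{-1/2})$.
Now take the factor of index $(j,k_j)$ out of the weights. This changes the law of
$k_j$ by $O(L^{-1/2})$, and $e^{u_j\varphi_j}\to1$. Hence every subsequential limit
as $r\to\infty$ satisfies (\ref{fds}) for all $(g_j,\varphi_j)$ and all continuous
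$F$. The Borel case follows by bounded approximation in $L^1$.
\end{proof}

\section{Conclusions}

Symmetric literals are not enough for the Extended Variational Principle. For
Max-K-AND in zero field, the M\'ezard--Parisi infimum agrees with the pressure to
all orders in $\beta$ at fixed connectivity, and is nevertheless strictly smaller
for all $\alpha,\beta>0$. The Boltzmann RaMOSt is not a minimizer. At high
temperature we found a direction of descent that leaves all multi-overlaps of
fewer than $n_*$ replicas unchanged. Our statements concern $p_-$ and $p_+$; we
have neither assumed nor proved that they coincide in general for this model.

\appendix

\section{Two-body models}

Let $K=2$ and write $s=2x-1$, $s'=2x'-1$ for the two literals of a clause. Give
the clause the energy
\[
ss'+as+a's'\ ,
\]
where $(a,a')$ has a finitely supported law $\Gamma$. Flipping or exchanging
literals does not change the model, and an additive constant shifts $p_N$ and
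$G_N$ equally. So, after rescaling $\beta$, this form covers all finite mixtures of
two-body clauses whose couplings have a common non-zero modulus. For the same
reason we may assume
\[
\Gamma(a,a')=\Gamma(a',a)=\Gamma(-a,-a')\ .
\]
Put $t=\tanh\beta$ and $2x-1=\tanh h$. The Boltzmann factor is
\begin{gather*}
\psi(x,x')=\cosh\beta\ y_a(x)\,y_{a'}(x')\big(1-t\,z_a(x)z_{a'}(x')\big)\ ,\\
y_a=\frac{\cosh(h-\beta a)}{\cosh h}\ ,\qquad z_a=\tanh(h-\beta a)\ .
\end{gather*}

\begin{theorem}[Two-body Dichotomy]
Let $\alpha,\beta>0$. If the matrix $\Gamma$ is positive semidefinite, then
$p_-=p_+=G$. Otherwise $G<p_-$.
\end{theorem}

The 2-XOR-SAT has $(a,a')=(0,0)$. At inverse temperature $\beta/4$, a clause of
2-SAT has $(a,a')=\pm(1,1)$ and a reversed clause has $(a,a')=\pm(1,-1)$. If each
clause is reversed with probability $\theta$, then
\[
\Gamma=\frac12\begin{pmatrix}1-\theta&\theta\\ \theta&1-\theta\end{pmatrix}.
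\]
So the principle, and by Theorem \ref{mp} the M\'ezard--Parisi formula, hold
exactly when $\theta\leq1/2$. By contrast, the moment condition of \cite{pt} reads
$(1-\theta)(1-e^{-\beta})^n+\theta(1-e^\beta)^n\geq0$ for all $n$, and fails for
every $\theta>0$.

\begin{proof}
Suppose that $\Gamma$ is positive semidefinite. We form clauses by pairing
half-edges, as is done for prescribed degrees (\cite{s}). A half-edge of type
$i=(a,e)$ is a factor $y_a(x)$, with $x$ sampled from $\mu_\sigma$ if $e=0$ and from
$\mu$ if $e=1$. Add $k_i$ half-edges of each type to the interpolating system of
Section \ref{odd}, with the $k_i$ independent and uniform on $\{L+1,\dots,2L\}$.
This changes the endpoints by $O(L/N)$.

Let $F(k)$ be the expected logarithm of the partition function. Let $F_{ij}(k)$ be
the same with one more factor $\psi/\cosh\beta$, whose two ends have types $i$ and
$j$. The derivative along the interpolation is
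\[
\alpha\,\E\sum_{i,j}w_{ij}F_{ij}(k)\ ,\qquad
w_{(a,e),(a',e')}=(-1)^{e+e'}\Gamma(a,a')\ .
\]
The matrix $w$ is positive semidefinite and its rows sum to zero.

The extra clause consists of two half-edges and a factor $1-tzz'$. Let $m_i^{(n)}$
be the average of $z_a(x)^{\otimes n}$ over the half-edges of type $i$. With
$\mathbf e_i$ the unit vectors,
\[
F_{ij}(k-\mathbf e_i-\mathbf e_j)=F(k)
-\sum_{n\geq1}\frac{t^n}n\,\E\la m_i^{(n)}m_j^{(n)}\ra+O(1/L)\ ,
\]
where the error comes from choosing the same half-edge twice. Hence
$\sum w_{ij}F_{ij}(k-\mathbf e_i-\mathbf e_j)\leq C/L$.

Both $F_{ij}-F$ and the increments of $F$ are bounded, and a unit shift changes the
law of $k$ by $1/L$. So, with $f_i=\E[F(k)-F(k-\mathbf e_i)]$,
\[
\E\big[F_{ij}(k)-F_{ij}(k-\mathbf e_i-\mathbf e_j)\big]=f_i+f_j+O(1/L)\ .
\]
The terms $f_i+f_j$ vanish when summed against $w$. Thus the derivative is at most
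$C/L$. Taking $L$ of order $\sqrt N$, we get $p_N\leq G_N(\mathcal R)+C/\sqrt N$ for
every $\mathcal R$. Together with $G\leq p_-$, this proves the first claim.

Suppose now that $\Gamma$ is not positive semidefinite. Up to one-variable terms,
the kernel in (\ref{taylor}) is
\[
\kk(x,x')=-2\alpha\sum_{a,a'}\Gamma(a,a')\ln\big(1-t\,z_a(x)z_{a'}(x')\big)+v(x,x')\ .
\]
The first term comes from the two slots of a clause of $W$. The term $v$ is a signed
mixture, of bounded total variation, of functions
$\ln\la(1-tz_a(x)X)(1-tz_{a'}(x')X')\ra$ with $|X|,|X'|\leq1$. Up to one-variable
terms these have the form (\ref{half}), with $\zeta=(1-tz_a)/(1+tz_a)$. Such kernels
form a sufficient set.

We work in the variable $h$. Define $\eta\in(\pi/4,\pi/2)$ by $\tan^2\eta=1/t$, and
recall that
\[
|\tanh(u+i\phi)|^2=\frac{\cosh2u-\cos2\phi}{\cosh2u+\cos2\phi}\ .
\]
On the strip $|\mathrm{Im}\,h|\leq\eta$ we therefore have $|z_a|\leq t^{-1/2}$, with
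equality only at $h=\beta a\pm i\eta$. So $\kappa$ is holomorphic when both
variables lie in the open strip, and $v$ is bounded there.

The atoms of $\rho$ accumulate in this strip. Indeed, $\Gamma$ has a non-zero
off-diagonal entry, so $\Gamma(a,a')>0$ for some $a\neq0$ with $|a|\geq|a'|$. Through
such a clause, a subtree of field $h$ induces the field
\[
\phi(h)=-\beta a-\tanh^{-1}\big(t\tanh(h-\beta a')\big)\ .
\]
This function is bounded and injective, and $\phi(0)\neq0$. The numbers
$\phi(k\phi(0))$, $k\geq0$, are therefore distinct and bounded, and they are root
fields of finite trees.

If $\kk$ were non-negative on all admissible measures, Lemma \ref{pos} would make
the matrix $\kappa(h_a,\bar h_{a'})$ positive semidefinite, where
$h_a=\beta a+i(\eta-\varepsilon)$. As $\varepsilon\to0$, only two terms of this entry
diverge: the term $(a,a')$ with neither variable reflected, and the term $(-a,-a')$
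with both reflected. Hence
\[
\kappa(h_a,\bar h_{a'})=\alpha\,\Gamma(a,a')\ln(1/\varepsilon)+O(1)\ ,
\]
which is not positive semidefinite for small $\varepsilon$. Lemma \ref{red} gives
$G<p_-$.
\end{proof}

\end{document}
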